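# MULTIPLIER METHODS FOR NONLINEAR OPTIMAL CONTROL ON ARBITRARY TRIAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier method is analyzed for a nonlinear optimal control problem with a convex control constraint when each augmented Lagrangian is minimized over a trial set. Second-order coercivity is assumed at a local minimizer, and the trial set is any subset of a fixed neighborhood of that minimizer. It need not be linear or convex, and no inf-sup condition is imposed. If the trial set approximates the undiscretized iterates with accuracy $\delta$, then $k$ steps with a suitable penalty give the error $O(\delta^{2k/(2k+1)})$, while a fixed penalty, with damping and averaging, gives $O(\delta\sqrt{\log(1/\delta)})$. Both bounds are sharp. The logarithm disappears if the multiplier is recomputed from the adjoint equation. For smooth problems without control constraints and finite elements of degree $r$, the optimal order $r$ is reached in $r$ steps with a penalty parameter proportional to the mesh width, and in general it cannot be reached in fewer. For smooth data, a continuous optimal control, and a polyhedral constraint, variable meshes give order $r$, up to the same logarithm, with no assumption on the switching structure.

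**Key words.** multiplier method, optimal control, quasi-optimality, locking, finite elements, free knots

**AMS subject classifications.** 49M25, 65K10, 65L60

## 1. Introduction.

This paper asks how much of the approximation power of a trial set can be recovered by the multiplier method. On $I=[0,1]$, we consider the problem

$$
\text{minimize } C(z)=\int_I g(z(t))\,dt\quad\text{subject to } F(z):=f(z)-\dot x=0,\quad z=(x,u)\in Z, \tag{1}
$$

where

$$
Z=\{(x,u)\in H^1\times L^\infty:\ x(0)=a,\ u(t)\in\Omega\text{ a.e.}\}.
$$

The functions $f:R^{n+m}\to R^n$ and $g:R^{n+m}\to R$ are twice continuously differentiable, and $\Omega\subset R^m$ is closed and convex. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Errors are measured in $V=H^1\times L^2$. The augmented Lagrangian is

$$
L_\varepsilon(z,\lambda)=C(z)+\langle\lambda,F(z)\rangle+\frac1{2\varepsilon}\|F(z)\|^2 .
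$$

Given a trial set $Z^h\subset Z$ and a starting multiplier $\lambda_0^h=\lambda_0\in L^2$, the iteration is

$$
z_j^h\ \text{ minimizes }\ L_\varepsilon(\cdot,\lambda_{j-1}^h)\ \text{ over } Z^h, \tag{2}
$$

$$
\lambda_j^h=\lambda_{j-1}^h+\frac\theta\varepsilon F(z_j^h), \tag{3}
$$

where $\frac12\le\theta\le1$. The choice $\theta=1$ is the method of Hestenes [12] and Powell [19]. A single step from $\lambda_0=0$ is the penalty method.

Hager [10] proved local convergence of the undiscretized iteration. He also observed that discretization changes its character. A finite-element space may contain only one pair with $F(z)=0$, so that enforcing the dynamics too well destroys the approximation. This effect is called locking. For the penalty method applied to unconstrained linear-quadratic problems, with elements of degree $r$ and mesh width $h$, he obtained the error $O(h^{2r/3})$. For $r=1$ he improved this to the optimal $O(h)$ by taking $\varepsilon$ proportional to $h$. The discretized iteration was not analyzed there.

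There are several known responses to locking. Chen, Mills, Sun, and Yost [3] identified a condition on the spaces that is necessary and sufficient for the penalty and discretization errors to separate in linear regulator problems. Finite-element approximations to the multiplier method are studied in [9], with applications to terminal constraints. For linear boundary-value problems, King [13] and Falk and King [7] raised the order of the penalty method by extrapolation. Adaptive Uzawa methods [1] avoid the inf-sup condition by refining the space during the iteration. When the problem is linear-quadratic and $Z^h$ is affine, (2)–(3) is a form of iterated Tikhonov regularization. It can then be studied by spectral calculus, and the exponent $2k/(2k+1)$ below is familiar from that theory [5].

Less is known for nonlinear control problems and nonlinear trial sets. Neuenhofen and Kerrigan [17] obtained rates for the cost and the residual of a penalty-barrier method under weak hypotheses. Lu et al. [14] applied the multiplier method with neural networks as trial functions. Makridakis, Pim, and Pryer [15] proved convergence of a related iteration in function space and left the error due to the networks for future work. Nita et al. [18] minimized an integrated residual with the mesh points as unknowns, observed high order, and asked for proofs. On fixed meshes, control constraints restrict the order through the regularity of the solution; see [4] and [11].

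In this paper $Z^h$ is arbitrary. Suppose that it approximates the undiscretized iterates with accuracy $\delta$. Under the coercivity hypotheses of [10], we prove the following.

- After $k$ steps with a suitable $\varepsilon$, the error is $O(\delta^{2k/(2k+1)})$. With $\varepsilon$ fixed and $\theta=\frac12$, an average of $O(\log(1/\delta))$ iterates has error $O(\delta\sqrt{\log(1/\delta)})$. In the worst case, no choice of the parameters improves either bound.
- If (3) is replaced by an approximate solution of the adjoint equation, the error is $O(\delta)$, and only the minimizer itself has to be approximated. This is Céa's lemma for (1) on an arbitrary trial set.
- For finite elements and smooth problems without control constraints, Hager's rule $\varepsilon\sim h$ gives the optimal order in every degree $r$, provided that $r$ steps are taken. Fewer steps do not suffice in general. For $r=1$, any convex constraint is allowed.
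- For smooth data, a continuous optimal control, and polyhedral $\Omega$, a mesh of $N$ variable intervals has accuracy $\delta=O(N^{-r})$, even if the active constraints change infinitely often.

To our knowledge, these are the first nearly optimal estimates for (2)–(3) that require neither convexity of the problem nor structure in the trial set. The method of proof is to compare each discrete iterate with the corresponding exact iterate using only values of $L_\varepsilon$. Second-order information is needed only at the exact multipliers, which converge in $L^\infty$. The discrete multipliers are controlled in $L^2$ alone, and this suffices.

Integrals are assumed to be evaluated exactly, and (2) is assumed to be solved to a stated tolerance in value. We do not address how this is done when $Z^h$ is nonconvex. State constraints are not treated, and the coercivity hypotheses exclude the usual bang-bang and singular problems.

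Section 2 recalls the exact iteration, and § 3 proves a growth inequality on a set that does not depend on $\varepsilon$. The main estimates are in § 4, and § 5 shows that they are sharp. Sections 6 and 7 treat fixed and variable meshes.

## 2. The exact iteration.

Let $H(z,p)=g(z)+p^Tf(z)$. We call $(z,p)\in Z\times H^1$ *stationary* if, almost everywhere,

$$
\dot p+H_x(z,p)=0,\qquad p(1)=0,\qquad H_u(z,p)\cdot(v-u)\ge0\quad\text{for all } v\in\Omega. \tag{4}
$$

The state equation is not part of this definition. Note that $z$ determines $p$.

Throughout, $z^*$ is a local minimizer of (1) and $(z^*,p^*)$ is stationary. Put $P=H_{zz}(z^*,p^*)$, and for $w=(y,v)$ put $Mw=f_z(z^*)w-\dot y$. As in [10], we assume that there is $\alpha>0$ such that

$$
\langle w,Pw\rangle\ge\alpha\|v\|^2 \tag{5}
$$

whenever $w\in V$, $y(0)=0$, $Mw=0$, and $v$ is a difference of two $L^2$ controls with values in $\Omega$, and such that

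$$
v^TH_{uu}(z^*(t),p^*(t))v\ge\alpha|v|^2\quad\text{for all } v\in\Omega-\Omega\text{ and a.e. } t. \tag{6}
$$

The letter $c$ denotes a generic positive constant. It may depend on the problem and on $\lambda_0$, but not on $\varepsilon$, $\theta$, $\delta$, the trial set, or the number of steps.

LEMMA 1 ([10, Thm. 2]). *There is $c_0$ with the following property. If $\lambda\in L^2$ and both $\varepsilon$ and $\varepsilon\|\lambda-p^*\|$ are sufficiently small, then there is a stationary pair $(z,p)$ with $F(z)=\varepsilon(p-\lambda)$ and*

$$
\|x-x^*\|_{H^1}+\|u-u^*\|_\infty+\|p-p^*\|_{H^1}\le c_0\varepsilon\|\lambda-p^*\| .
$$

Let $(z_j,p_j)$ be the pair corresponding to $\lambda=\lambda_{j-1}$, and put

$$
\lambda_j=\lambda_{j-1}+\frac\theta\varepsilon F(z_j)=(1-\theta)\lambda_{j-1}+\theta p_j. \tag{7}
$$

These are the *exact iterates*. If $c_0\varepsilon\le\frac14$, each step multiplies $\|\lambda_j-p^*\|$ by at most $q=1-\theta+c_0\varepsilon\le\frac34$. Hence, for any $\lambda_0\in L^2$ and all sufficiently small $\varepsilon$, the exact iterates exist and

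$$
\|z_j-z^*\|_V+\|z_j-z^*\|_\infty+\|p_j-p^*\|_\infty+\|F(z_j)\|\le c\,\varepsilon q^{j-1}. \tag{8}
$$

## 3. Optimality.

In [10, Thm. 3], $z_j$ is shown to minimize the augmented Lagrangian on a neighborhood that shrinks with $\varepsilon$. We need quadratic growth on a fixed set. In general this set is a tube

$$
\mathcal N_\rho=\{z\in Z:\ \|z-z^*\|_\infty\le\rho\},
$$

which places no restriction on $\dot x$. It is all of $Z$ under the following optional hypothesis.

**(G)** The set $\Omega$ is compact. On $R^n\times\Omega$, $f_x$ is bounded and $g$ is bounded below. For each $\eta>0$ there is $\gamma>0$ such that

$$
H(x^*(t),v,p^*(t))\ge H(z^*(t),p^*(t))+2\gamma\quad\text{for a.e. } t\text{ and all } v\in\Omega\text{ with } |v-u^*(t)|\ge\eta, \tag{9}
$$

$$
C(z)\ge C(z^*)+2\gamma\quad\text{for all feasible } z\text{ with }\|x-x^*\|_\infty\ge\eta. \tag{10}
$$

Given a stationary pair $(\bar z,\bar p)$, define for $z\in Z$

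$$
s(z)=F(z)-F(\bar z),\qquad D(z)=C(z)-C(\bar z)+\langle\bar p,s(z)\rangle,
$$

$$
d(z,\bar z)^2=\|z-\bar z\|_V^2+\langle H_u(\bar z,\bar p),u-\bar u\rangle .
$$

The last term is nonnegative, and it vanishes when $\Omega=R^m$. It is the usual additional term in the approximation of variational inequalities [6].

LEMMA 2. *There are positive $\rho$, $\rho_0\le\rho/2$, $\beta$, and $\kappa$ such that the following holds with $\mathcal N=\mathcal N_\rho$. If $(\bar z,\bar p)$ is stationary and*

$$
\|\bar z-z^*\|_\infty+\|\bar p-p^*\|_\infty+\|F(\bar z)\|\le\rho_0, \tag{11}
$$

*then every $z\in\mathcal N$ satisfies*

$$
D(z)+\frac\kappa2\|s(z)\|^2\ge\beta\|z-\bar z\|_V^2, \tag{12}
$$

$$
D(z)\le c\,d(z,\bar z)^2\quad\text{and}\quad\|s(z)\|\le c\,d(z,\bar z)\qquad\text{if } d(z,\bar z)\le1. \tag{13}
$$

*Under* (G)*, the same is true with $\mathcal N=Z$.*

*Proof.* Write $w=(y,v)=z-\bar z$ and $s=s(z)$. Integration by parts and (4) give

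$$
D(z)=\int_I\big[H(z,\bar p)-H(\bar z,\bar p)-H_x(\bar z,\bar p)\cdot y\big]\,dt. \tag{14}
$$

For either choice of $\mathcal N$, the points with $d(z,\bar z)\le1$ are uniformly bounded, so (13) follows from Taylor's theorem. Since $\dot y=f(z)-f(\bar z)-s$, Gronwall's inequality gives, again for either choice,

$$
\|w\|\le c(\|v\|+\|s\|_{L^1}),\qquad\|w\|_V\le c(\|v\|+\|s\|). \tag{15}
$$

Thus (12) follows once we show that $\|v\|^2\le c(D(z)+c\|s\|^2)$.

Let $z\in\mathcal N_\rho$ with $\rho\le1$. Split $w=(y_1,v)+(y_2,0)$, where $M(y_1,v)=0$ and $y_1(0)=0$. Then $\|y_1\|_\infty\le c\|v\|$ and $\|y_2\|_\infty\le c\|Mw\|_{L^1}$, so (5) yields

$$
\langle w,Pw\rangle\ge\frac\alpha2\|v\|^2-c\|Mw\|_{L^1}^2 .
$$

By (14), (4), and Taylor's theorem, $D(z)\ge\frac12\langle w,Pw\rangle-o(1)\|w\|^2$ as $\rho\to0$. Also $\|Mw-s\|\le c\rho\|w\|$. Using (15), we fix $\rho$ so small that

$$
D(z)\ge\frac\alpha8\|v\|^2-c\|s\|_{L^1}^2\qquad\text{for all } z\in\mathcal N_\rho. \tag{16}
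$$

This proves the first assertion.

Now assume (G), so that $\|v\|_\infty\le c$ for all $z\in Z$. Let $\gamma$ correspond to $\eta=\rho$. We choose $\rho_1\le\rho$ below, and afterwards $\rho_0\le\rho_1$.

Suppose first that $\|x-x^*\|_\infty\le\rho_1$. We separate small and large variations of the control, as is customary for strong minima [2]. Let $B$ be the set where $|u-u^*|>\rho$, and let $b$ be its measure. Obtain $z'=(x,u')\in\mathcal N_\rho$ by replacing $u$ with $\bar u$ on $B$. For small $\rho_1$, (9) and (14) give $D(z)\ge D(z')+\gamma b$. Since $\|s(z')\|_{L^1}\le\|s\|+cb$, it follows from (16) that

$$
D(z)\ge\frac\alpha8\|u'-\bar u\|^2+\gamma b-cb^2-c\|s\|^2 .
$$

Because $\|v\|^2\le\|u'-\bar u\|^2+cb$, this suffices when $b\le b_0$, where $b_0>0$ does not depend on $\rho_1$. If $b>b_0$, then (14) and (9) give

$$
D(z)\ge\int_I[H(x^*,u,p^*)-H(z^*,p^*)]\,dt-c\rho_1\ge\gamma b_0
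$$

for small $\rho_1$. This suffices as well, since $v$ is bounded. Fix such a $\rho_1$.

Suppose next that $\|x-x^*\|_\infty>\rho_1$. The trajectory generated by $u$ is uniformly bounded, and it differs from $x$ by at most $c\|F(z)\|$ in $L^\infty$. By (10) with $\eta=\rho_1/2$, there are $\mu,\nu>0$ such that $\|F(z)\|\le\nu$ implies

$$
C(z)+\langle\bar p,F(z)\rangle\ge C(z^*)+2\mu .
$$

For small $\rho_0$, this gives $D(z)\ge\mu$. If instead $\|F(z)\|>\nu$ and $\rho_0\le\nu/2$, then $\|s\|\ge\nu/2$. Since $g$ is bounded below, $D(z)\ge-c-c\|s\|$, and hence $D(z)\ge\mu-c\|s\|^2$ with a larger $c$. In both cases the boundedness of $v$ completes the proof. □

We now fix $\varepsilon_0\le1$ so that $\kappa\varepsilon_0\le\frac18$ and so that, for $\varepsilon\le\varepsilon_0$, all exact iterates satisfy (8) and (11).

## 4. Error estimates.

Let $Z^h$ be any subset of $\mathcal N$, and let $0<\delta\le1$. The minimization in (2) need not be exact. We require only that $z_j^h\in Z^h$ and

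$$
L_\varepsilon(z_j^h,\lambda_{j-1}^h)\le\inf_{z\in Z^h}L_\varepsilon(z,\lambda_{j-1}^h)+\delta^2/\varepsilon. \tag{17}
$$

For a stationary pair $(\bar z,\bar p)$, put $E=\varepsilon(\lambda_{j-1}^h-\bar p)+F(\bar z)$. Expanding the square in $L_\varepsilon$ gives the identity

$$
2\varepsilon\big[L_\varepsilon(z,\lambda_{j-1}^h)-L_\varepsilon(\bar z,\lambda_{j-1}^h)\big]=2\varepsilon D(z)+2\langle E,s(z)\rangle+\|s(z)\|^2. \tag{18}
$$

By (12), the infimum in (17) is therefore finite. The case $E=0$ shows that $z_j$ is the unique minimizer of $L_\varepsilon(\cdot,\lambda_{j-1})$ over $\mathcal N$.

LEMMA 3. *Let $\varepsilon\le\varepsilon_0$, let $(\bar z,\bar p)$ be a stationary pair satisfying* (11)*, and suppose that $d(z^I,\bar z)\le\delta$ for some $z^I\in Z^h$. If* (17) *holds and $s=s(z_j^h)$, then*

$$
2\beta\varepsilon\|z_j^h-\bar z\|_V^2+2\langle E,s\rangle+(1-\kappa\varepsilon)\|s\|^2\le2c_1\delta\|E\|+c_1^2\delta^2, \tag{19}
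$$

*where $c_1$ depends only on the problem.*

*Proof.* By (17), the right side of (18) at $z_j^h$ exceeds its value at $z^I$ by at most $2\delta^2$. Apply (12) at $z_j^h$ and (13) at $z^I$. □

We say that $Z^h$ has *accuracy $\delta$ for $k$ steps* if, for each $j\le k$, it contains a point $z$ with $d(z,z_j)\le\delta$. This condition involves only the exact iterates. Let $\hat z_k^h$ denote the mean of the $z_j^h$ with $k/2<j\le k$.

THEOREM 1. *Assume* (5) *and* (6)*. Let $\varepsilon\le\varepsilon_0$, and let $Z^h\subset\mathcal N$ have accuracy $\delta$ for $k$ steps. Then any sequence satisfying* (17) *and* (3) *obeys*

$$
\Big(\sum_{j=1}^k\|z_j^h-z_j\|_V^2\Big)^{1/2}+\sqrt\varepsilon\,\|\lambda_k^h-\lambda_k\|\le c\,\Gamma\,\frac{k\delta}{\sqrt\varepsilon}, \tag{20}
$$

*where $\Gamma=1$ if $\theta\le1-\kappa\varepsilon$, and $\Gamma=e^{8\kappa\varepsilon k}$ otherwise. Consequently,*

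$$
\|z_k^h-z^*\|_V\le c\Big[\varepsilon q^{k-1}+\Gamma\frac{k\delta}{\sqrt\varepsilon}\Big],\qquad
\|\hat z_k^h-z^*\|_V\le c\Big[\varepsilon q^{(k-1)/2}+\Gamma\delta\sqrt{\frac k\varepsilon}\,\Big]. \tag{21}
$$

*Proof.* Put

$$
w_j=z_j^h-z_j,\qquad s_j=F(z_j^h)-F(z_j),\qquad E_j=\varepsilon(\lambda_j^h-\lambda_j).
$$

Then $E_0=0$ and $E_j=E_{j-1}+\theta s_j$. Apply Lemma 3 with $(\bar z,\bar p)=(z_j,p_j)$. Since $F(z_j)=\varepsilon(p_j-\lambda_{j-1})$, we have $E=E_{j-1}$. Multiply (19) by $\theta$ and substitute

$$
2\theta\langle E_{j-1},s_j\rangle=\|E_j\|^2-\|E_{j-1}\|^2-\theta^2\|s_j\|^2 .
$$

Since $\frac12\le\theta\le1$, we obtain

$$
\beta\varepsilon\|w_j\|_V^2+\|E_j\|^2+\theta(1-\theta-\kappa\varepsilon)\|s_j\|^2\le(\|E_{j-1}\|+c_1\delta)^2. \tag{22}
$$

Define $a_j\ge0$ by

$$
a_j^2=\|E_j\|^2+\beta\varepsilon\sum_{i\le j}\|w_i\|_V^2,
$$

and add $\beta\varepsilon\sum_{i<j}\|w_i\|_V^2$ to both sides of (22). If $\theta\le1-\kappa\varepsilon$, the term containing $s_j$ is nonnegative, and $a_j\le a_{j-1}+c_1\delta$. For any $\theta$, that term is at least

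$$
-\frac{\kappa\varepsilon}\theta\|E_j-E_{j-1}\|^2\ge-4\kappa\varepsilon(a_j^2+a_{j-1}^2).
$$

Hence $(1-4\kappa\varepsilon)a_j^2\le(1+4\kappa\varepsilon)(a_{j-1}+c_1\delta)^2$. As $\kappa\varepsilon\le\frac18$, it follows that

$$
a_j\le(1+8\kappa\varepsilon)(a_{j-1}+c_1\delta).
$$

In both cases $a_k\le c_1\Gamma k\delta$, which gives (20). The estimates (21) follow from (8), (20), and, for the mean, the Schwarz inequality. □

Balancing the terms in (21) leads to Corollary 1.

COROLLARY 1. *Under the hypotheses of Theorem* 1*, the following estimates hold for sufficiently small $\delta$.*

(a) *If $k$ is fixed, $\theta=1$, and $\varepsilon=\delta^{2/(2k+1)}$, then*
$$\|z_k^h-z^*\|_V\le c(k)\,\delta^{2k/(2k+1)}.$$

(b) *If $\theta=\frac12$, $\varepsilon\le\varepsilon_0$, and $k=\lceil8\log(1/\delta)\rceil$, then*
$$\|\hat z_k^h-z^*\|_V\le c\,\varepsilon^{-1/2}\,\delta\sqrt{\log(1/\delta)} .$$

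(c) *If $\theta=1$, $k=\lceil8\log(1/\delta)\rceil$, and $\varepsilon=1/k$, then*
$$\|\hat z_k^h-z^*\|_V\le c\,\delta\log(1/\delta).$$

*Proof.* In (a), $q=c_0\varepsilon$. In (b) and (c), $q^{k/2}\le(3/4)^{4\log(1/\delta)}\le\delta$. In all three cases $\Gamma$ is bounded as $\delta\to0$. □

*Remark.* For $k=1$ and $\delta=h^r$, part (a) is the rate $h^{2r/3}$ of [10]. The mean $\hat z_k^h$ belongs to $Z$, but perhaps not to $Z^h$. Among the averaged iterates, the one closest to $\hat z_k^h$ in $V$ satisfies the same bounds, because its distance from the mean is at most the root mean square distance of those iterates from $z^*$.

The factor $k$ in (20) arises because (3) accumulates the part of the residual that $Z^h$ cannot remove. In the exact iteration with $\theta=1$, $\lambda_j$ is the solution $p[z_j]$ of the linear adjoint equation in (4) along $z_j$. We may discretize this description in place of (3). Multiplier updates based on the stationarity conditions are classical in mathematical programming [16].

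THEOREM 2. *Assume* (5) *and* (6)*, and let $Z^h\subset\mathcal N$ contain a point $z$ with $d(z,z^*)\le\delta$. Suppose that* (17) *holds and that* (3) *is replaced by the requirement $\|\lambda_j^h-p[z_j^h]\|\le\delta$. If $\varepsilon$ and $\delta/\sqrt\varepsilon$ are sufficiently small, then*

$$
\|z_j^h-z^*\|_V\le2^{-j}+c\,\delta/\sqrt\varepsilon\qquad\text{for every } j\ge1 .
$$

*Proof.* Let $e_j=\|z_j^h-z^*\|_V$. Apply Lemma 3 with $(\bar z,\bar p)=(z^*,p^*)$, so that $E=\varepsilon(\lambda_{j-1}^h-p^*)$. Since $2\langle E,s\rangle+\frac12\|s\|^2\ge-2\|E\|^2$, we find

$$
e_j\le c_2\big(\sqrt\varepsilon\,\|\lambda_{j-1}^h-p^*\|+\delta/\sqrt\varepsilon\big).
$$

If $e_j\le1$, then $z_j^h$ is uniformly bounded, and Gronwall's inequality gives $\|p[z_j^h]-p^*\|\le ce_j$. Thus, for small $\varepsilon$,

$$
e_1\le\tfrac12+c_2\delta/\sqrt\varepsilon,\qquad e_{j+1}\le\tfrac12e_j+2c_2\delta/\sqrt\varepsilon\quad\text{if } e_j\le1 .
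$$

When $8c_2\delta\le\sqrt\varepsilon$, induction yields $e_j\le2^{-j}+4c_2\delta/\sqrt\varepsilon\le1$. □

## 5. A linear-quadratic problem.

We now show that parts (a) and (b) of Corollary 1 cannot be improved, even for affine trial spaces. Consider

$$
\text{minimize }\frac12\int_I(x^2+u^2)\,dt\quad\text{subject to }\dot x=u,\quad x(0)=1. \tag{23}
$$

Here $p^*(t)=\sinh(1-t)/\cosh1$ and $M(y,v)=v-\dot y$. Since $D(z)=\frac12\|z-\bar z\|^2$, the conclusion of Lemma 2 holds with $\mathcal N=Z$. We take $\lambda_0=0$, solve (2) exactly, and allow parameters $\varepsilon_j\in(0,1]$ and $\theta_j\in[\frac12,1]$ that change from step to step.

THEOREM 3. *For problem* (23) *and each sufficiently small $\delta$, there is a finite-dimensional affine space $Z^h\subset Z$ with the following properties. For every choice of the parameters, $Z^h$ has accuracy $\delta$ for any number of steps, and every convex combination $z$ of the iterates satisfies*

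$$
\|z-z^*\|\ge c\,\delta\sqrt{\log(1/\delta)} .
$$

*For each $k$ there is another space with the same accuracy on which every convex combination of the first $k$ iterates satisfies $\|z-z^*\|\ge c(k)\,\delta^{2k/(2k+1)}$.*

*Proof.* For $i\ge0$, let $\omega_i=(i+\frac12)\pi$ and $\nu_i=(1+\omega_i^2)^{1/2}$. The functions $\phi_i=\sqrt2\cos\omega_it$ form an orthonormal basis of $L^2$, and so do the functions $\psi_i=\sqrt2\sin\omega_it$. Direct integration gives $\langle p^*,\phi_i\rangle=\sqrt2/\nu_i^2$.

The planes $W_i$ spanned by $(\psi_i,0)$ and $(0,\phi_i)$ are mutually orthogonal in both $L^2$ and $V$. On $W_i$ we have $\|w\|_V\le\nu_i\|w\|$, and $M$ maps $W_i$ onto the span of $\phi_i$ with $L^2$ operator norm $\nu_i$. Since

$$
L_\varepsilon(z^*+w,\lambda)=C(z^*)+\tfrac12\|w\|^2+\langle\lambda-p^*,Mw\rangle+\frac1{2\varepsilon}\|Mw\|^2,
$$

the iteration decouples over these planes.

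Given $\sigma\in(0,1]$ and $N\ge1$, choose $w',w''\in W_N$ with

$$
\|w'\|=1,\qquad Mw'=\sigma\phi_N,\qquad\langle w',w''\rangle=0,\qquad Mw''=-\tfrac\delta4\phi_N .
$$

Then $\|w''\|=\frac\delta4(\nu_N^2-\sigma^2)^{-1/2}$, so $\|w''\|_V\le\delta/2$. Define

$$
Z^h=z^*+w''+W_0+\dots+W_{N-1}+\operatorname{span}\{w'\}.
$$

In each plane, step $j$ minimizes a function of one variable of the form

$$
\tfrac12\tau^2+e_{j-1}(\nu\tau+b)+\frac1{2\varepsilon_j}(\nu\tau+b)^2,
$$

where $e_{j-1}$ is the relevant coefficient of the multiplier minus that of $p^*$. In a full plane $W_i$, the component in the kernel of $M$ vanishes, $\tau$ is the coordinate orthogonal to that kernel, and $(\nu,b)=(\nu_i,0)$. On the line $w''+\tau w'$, we have $(\nu,b)=(\sigma,-\delta/4)$. Solving the scalar recurrence gives

$$
\tau_j=-\nu R_j(\nu)e_0-(1-R_j(\nu))\frac b\nu,\qquad
R_j(\nu)=\frac{\varepsilon_j}{\varepsilon_j+\nu^2}\prod_{l<j}\Big(1-\frac{\theta_l\nu^2}{\varepsilon_l+\nu^2}\Big). \tag{24}
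$$

For the exact iteration all planes are full. By (24), the component of $z_j-z^*$ in $W_i$ has $V$ norm at most $\sqrt2R_j(\nu_i)\le\sqrt2/\nu_i^2$. Choose $N$ with $\sum_{i\ge N}2/\nu_i^4\le\delta^2/4$. Then $Z^h$ has accuracy $\delta$ for all parameters and all steps.

For the discrete iteration, let $\ell(z)$ be the sum of the coordinates $\tau$ of $z-z^*$ in $W_0$ and along $w'$. The function $\ell$ is affine and $\ell(z)\le\sqrt2\|z-z^*\|$. It therefore suffices to bound $\ell$ from below at each iterate. By (24),

$$
\ell(z_j^h)\ge\frac{\sqrt2}{\nu_0}R_j(\nu_0)+(1-R_j(\sigma))\frac\delta{4\sigma},
$$

and both terms are nonnegative. Put $T=\sum_{l\le j}1/\varepsilon_l$. If $\sigma^2T\ge1$, then

$$
R_j(\sigma)\le\exp\Big(-\frac12\sum_{l\le j}\frac{\sigma^2}{\varepsilon_l+\sigma^2}\Big)\le\exp\Big(-\frac{\sigma^2T}{2(1+\sigma^2T)}\Big)\le e^{-1/4},
$$

so $\ell(z_j^h)\ge\delta/(20\sigma)$. If $\sigma^2T<1$, then

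$$
R_j(\nu_0)\ge\prod_{l\le j}(1+\nu_0^2/\varepsilon_l)^{-1}\ge\max\big\{e^{-\nu_0^2/\sigma^2},\ (1+\nu_0^2/\sigma^2)^{-j}\big\}.
$$

The choice $\sigma^2=2\nu_0^2/\log(1/\delta)$ makes $e^{-\nu_0^2/\sigma^2}=\sqrt\delta$ and proves the first assertion. The choice $\sigma=\delta^{1/(2k+1)}$ proves the second. □

## 6. Finite-element approximations.

In this section and the next, $r\ge1$ is a fixed integer, constants may depend on $r$, and we assume that

$$
f,g\in C^{r+1},\qquad u^*\text{ is continuous},\qquad\lambda_0=0. \tag{25}
$$

We first record the regularity of the exact iterates $\zeta_j=(x_j,u_j,p_j)$, decreasing $\varepsilon_0$ if necessary.

LEMMA 4. *Assume* (5)*,* (6)*, and* (25)*. Then $\zeta_j$ and $\dot x_j$ are bounded in $W^{1,\infty}$, uniformly in $j$, $\theta$, and $\varepsilon\le\varepsilon_0$. If $\Omega=R^m$, they are uniformly bounded in $W^{r,\infty}$. The same statements hold for $\zeta^*=(z^*,p^*)$.*

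*Proof.* We have

$$
\dot x_j=f(z_j)-\varepsilon(p_j-\lambda_{j-1}),\qquad\dot p_j=-H_x(\zeta_j),\qquad\lambda_j=\sum_{i=0}^{j-1}\theta(1-\theta)^ip_{j-i}. \tag{26}
$$

Thus $x_j$, $p_j$, and $\lambda_j$ are uniformly Lipschitz. Inequality (6), with $\alpha/2$ in place of $\alpha$, persists on a ball of fixed radius about $\zeta^*(t)$. By (8) and the continuity of $\zeta^*$, this ball contains $\zeta_j(t)$ and $\zeta_j(t')$ when $\varepsilon_0$ and $|t-t'|$ are small, for $t,t'$ outside a null set. Adding the variational inequalities (4) at $t$ and $t'$ gives

$$
[H_u(\zeta_j(t))-H_u(\zeta_j(t'))]\cdot[u_j(t)-u_j(t')]\le0 .
$$

It follows that

$$
|u_j(t)-u_j(t')|\le c\,(|x_j(t)-x_j(t')|+|p_j(t)-p_j(t')|).
$$

Hence $u_j$ is uniformly Lipschitz, and by (26) so is $\dot x_j$.

If $\Omega=R^m$, then $H_u(\zeta_j)=0$, and so $\dot u_j=-H_{uu}^{-1}(H_{ux}\dot x_j+f_u^T\dot p_j)$. Together with (26), this gives the higher bounds by induction on the number of derivatives. The argument for $\zeta^*$ is the same, without the term containing $\varepsilon$. □

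Consider a quasi-uniform family of meshes of width $h$. Let $P^h$ be the space of possibly discontinuous piecewise polynomials of degree at most $r-1$. Let $\Pi$ be the $L^2$ projection onto $P^h$, and let $\Pi^\perp$ be the complementary projection. We take

$$
Z^h=\{z\in\mathcal N:\ \text{the components of }\dot x\text{ and } u\text{ belong to } P^h\},
$$

and we solve (2) exactly. For these spaces, the part of the residual that lies outside $P^h$ depends only weakly on the trial function. This allows us to remove the loss in Theorem 1.

THEOREM 4. *Assume* (5)*,* (6)*, and* (25)*, and suppose that $r=1$ or $\Omega=R^m$. Let $\theta=1$ and $\varepsilon=\gamma h$, where $\gamma>0$ is arbitrary and fixed. Then, as $h\to0$,*

$$
\|z_r^h-z^*\|_V=O(h^r).
$$

*Proof.* Constants may now depend on $\gamma$ and on the mesh ratio. By (8), $\|z_r-z^*\|_V\le ch^r$. We show that $\|z_j^h-z_j\|_V\le ch^r$ for every $j\le r$.

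Define $z^0=(x^0,u^0)$, with $x^0(0)=a$, by replacing $\dot x_j$ and $u_j$ on each mesh interval with their Taylor polynomials of degree $r-1$ at the left endpoint $t_i$. By Lemma 4,

$$
\|x^0-x_j\|_{W^{1,\infty}}+\|u^0-u_j\|_\infty\le ch^r .
$$

If $r=1$, then $u^0$ takes values in $\Omega$, and (4) at $t_i$ gives

$$
H_u(\zeta_j(t))\cdot[u_j(t_i)-u_j(t)]\le[H_u(\zeta_j(t))-H_u(\zeta_j(t_i))]\cdot[u_j(t_i)-u_j(t)]\le ch^2 .
$$

In both cases, therefore, $z^0\in Z^h$ for small $h$, and $d(z^0,z_j)\le ch^r$. Theorem 1 applies with $\delta=ch^r$. In the notation of its proof,

$$
\|E_j\|+\|s_j\|\le ch^r,\qquad\|z_j^h-z_j\|_V\le ch^{r-1/2}\qquad(j\le r). \tag{27}
$$

Fix $j$, take $\bar z=z_j$, and put $G(z)=E_{j-1}+s(z)$. By (18), $z_j^h$ minimizes $D(z)+\|G(z)\|^2/(2\varepsilon)$ over $Z^h$. We correct $z^0$ so that $\Pi G$ nearly vanishes. Define $y$ and $y^h$ by

$$
\dot y=f_x(z^0)y+G(z^0),\qquad\dot y^h=\Pi\dot y,\qquad y(0)=y^h(0)=0 .
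$$

Both are $O(h^r)$ in $H^1$. They agree at the mesh points, so $\|y-y^h\|\le ch^{r+1}$. The point $z^I=z^0+(y^h,0)$ belongs to $Z^h$ for small $h$, and

$$
G(z^I)=\Pi^\perp\dot y+\big[f(z^I)-f(z^0)-f_x(z^0)y\big].
$$

The bracket is $O(h^{r+1}+h^{2r})$ in $L^2$. Consequently,

$$
d(z^I,z_j)\le ch^r,\qquad\|G(z^I)\|\le ch^r,\qquad\|\Pi G(z^I)\|\le ch^{r+1}. \tag{28}
$$

Let $w=z_j^h-z^I$ and $\Delta=F(z_j^h)-F(z^I)$. Then $\|\Delta\|\le c\|w\|_V$, and we claim that

$$
\|\Pi^\perp\Delta\|\le ch\|w\|_V. \tag{29}
$$

To see this, we first check that $z_j^h$ and $z^I$ vary by $O(h)$ on each mesh interval. For $r\ge2$, (27) and the inverse inequality show that both lie within $O(h)$ of the Lipschitz function $z_j$ in $L^\infty$. For $r=1$, the controls are constant on each interval, and by (27) and (28) the states vary by at most $ch+ch^{1/2}h^{1/2}$. It follows that

$$
f(z_j^h)-f(z^I)=Kw,\qquad K=\int_0^1f_z(z^I+\tau w)\,d\tau,
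$$

where $K$ differs by $O(h)$ in $L^\infty$ from a bounded piecewise constant matrix $K_0$. Now $\Pi^\perp$ annihilates the derivatives of discrete states, and it commutes with multiplication by $K_0$. Also $\|\Pi^\perp w\|\le ch\|w\|_V$, because the control component of $w$ lies in $P^h$. Hence

$$
\|\Pi^\perp\Delta\|\le\|K_0\Pi^\perp w\|+ch\|w\|\le ch\|w\|_V,
$$

which is (29).

Comparing the values at $z_j^h$ and $z^I$, and using (13), (28), and (29), we find

$$
D(z_j^h)\le D(z^I)-\frac1\varepsilon\langle G(z^I),\Delta\rangle\le ch^{2r}+\frac{ch^{r+1}}\varepsilon\|w\|_V .
$$

Since $\varepsilon=\gamma h$, it follows from (12), (27), and (28) that

$$
\beta\|z_j^h-z_j\|_V^2\le ch^{2r}+ch^r\|z_j^h-z_j\|_V .
$$

This gives the required bound. □

By the inverse inequality, $\|z_j^h-z^*\|_\infty\to0$ for $j\le r$, so the restriction to the tube is inactive for small $h$. For $r=1$, Theorem 4 extends [10, Thm. 4] to nonlinear problems with control constraints.

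To show that $r$ steps are needed, consider

$$
\begin{aligned}
&\text{minimize }\frac12\int_I(x_1^2+u_1^2+u_2^2)\,dt\\
&\text{subject to }\dot x_1=u_1,\quad\dot x_2=x_2+u_2,\quad x_1(0)=x_2(0)=1,
\end{aligned} \tag{30}
$$

where the subscripts denote components. This problem satisfies the hypotheses of Theorem 4, and as in § 5 we may take $\mathcal N=Z$.

THEOREM 5. *Apply* (2)–(3) *to* (30) *on the finite-element spaces above, with $\theta=1$, $\lambda_0=0$, and arbitrary positive penalty parameters $\varepsilon_1,\dots,\varepsilon_k$ depending on $h$. If $k<r$, then $h^{-r}\|z_k^h-z^*\|_V\to\infty$ as $h\to0$.*

*Proof.* Suppose that the error is $O(h^r)$ along a sequence of meshes with $h\to0$, and put $T=\sum_{j\le k}1/\varepsilon_j$. The two components decouple. We treat them in turn, dropping the component index and writing $F_j$ for the residual at step $j$.

For the second component, $x^*=e^t$ and $u^*=0$. Since $\Pi^\perp F_k=\Pi^\perp x_k^h=\Pi^\perp e^t+O(h^{r+1})$, we have $\|F_k\|\ge ch^r$.

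Let $Q^h$ be the space of discontinuous piecewise polynomials of degree at most $r$. It contains all residuals and multipliers. Given $\lambda\in Q^h$, let $\dot y$ be its piecewise derivative, with $y(0)=0$, and let $v=\lambda-y+\dot y$. Then $\lambda-y$ is piecewise constant, so $v\in P^h$. Moreover, $M(y,v)=\lambda$ and $\|v\|\le c\|\lambda\|/h$. For $\lambda=\lambda_k^h$, the optimality condition in the direction $(y,v)$ reads $\langle u_k^h,v\rangle+\|\lambda_k^h\|^2=0$. Therefore $\|\lambda_k^h\|\le ch^{r-1}$.

The same construction shows that every $s\in Q^h$ is a residual. Let $\Phi(s)$ be the least cost among trial functions with residual $s$. This is a convex quadratic function, and $\Phi'(F_j)+\lambda_j^h=0$. Subtracting consecutive conditions gives

$$
(\Phi''+1/\varepsilon_j)F_j=\Phi''F_{j-1}\qquad(j\ge2).
$$

In an orthonormal eigenbasis of $\Phi''$, no coordinate of $F_j$ changes sign or increases in modulus as $j$ grows. Since $\lambda_k^h=\sum_jF_j/\varepsilon_j$, it follows that $\|\lambda_k^h\|\ge T\|F_k\|$. We conclude that $T\le c/h$.

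For the first component, let $(\mu,\xi)$ be the lowest eigenpair of $\langle\dot\xi,\dot y\rangle=\mu\langle\xi,y\rangle$ among discrete states vanishing at $0$, with $\|\dot\xi\|=1$. As $h\to0$, $\mu\to\pi^2/4$ and, up to sign, $\xi$ converges to a nonzero multiple of $\sin(\pi t/2)$ (see [21]). The optimality condition in the direction $(-\mu\xi,\dot\xi)$ is

$$
\langle F_j,\dot\xi\rangle+(1+\mu)\langle\lambda_j^h,\dot\xi\rangle=\mu\langle1,\xi\rangle .
$$

Together with (3) and $T\le c/h$, this gives

$$
|\langle F_k,\dot\xi\rangle|=\mu|\langle1,\xi\rangle|\prod_{j\le k}\Big(1+\frac{1+\mu}{\varepsilon_j}\Big)^{-1}\ge ch^k .
$$

But the assumed error bound implies $\|F_k\|=O(h^r)$, which is impossible for $k<r$. □

## 7. Variable meshes.

When a constraint becomes active, the control usually has a corner, whose position is unknown and changes with $j$. We therefore include the mesh points among the unknowns. Let $Z_N$ consist of those $z\in\mathcal N$ for which $\dot x$ and $u$ are piecewise polynomials of degree at most $r-1$ on some partition of $I$ into at most $N$ intervals. This trial set is not convex. We estimate its accuracy without locating or counting the corners.

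Say that a family of functions on $I$ has *order* $l$ if there is a constant $K$ with the following property. For every $N\ge1$, each member is within $KN^{-l}$ in $L^\infty$ of a function having at most $KN$ polynomial pieces, whose degrees and coefficients in powers of $t$ are bounded by $K$. A family that is bounded in $W^{1,\infty}$ has order 1. Below, $t_i=i/N$.

LEMMA 5. *Suppose that a family $\{v\}$ has order $l\ge1$.*

(a) *If the family is uniformly Lipschitz and $\Phi\in C^l$, then $\{\Phi(v)\}$ has order $l$.*

(b) *Any bounded family of antiderivatives of its members has order $l+1$.*

(c) *The finite sums $\sum_{i\ge0}b_iv_i$, with $v_i$ in the family and $|b_i|\le2^{-i}$, form a family of order $l$.*

*Proof.* For (a), on $[t_i,t_{i+1}]$ substitute the approximation of $v$ into the Taylor polynomial of $\Phi$ of degree $l-1$ at $v(t_i)$. The argument is within $O(1/N)$ of $v(t_i)$, so the error is $O(N^{-l})$.

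For (b), integrate the approximation, restarting from the exact value at each $t_i$.

For (c), approximate $v_i$ with the parameter $N_i=\lfloor2^{-i/(2l)}N\rfloor$, and use zero when $N_i=0$. The error for $v_i$ is at most $c\,2^{i/2}N^{-l}$. Hence the total error is $O(N^{-l})$, and the total number of pieces is $O(N)$.

Each construction keeps degrees and coefficients bounded. □

We also use a standard property of a polyhedron $\Omega$. Let $R$ range over a bounded set of symmetric matrices with $v^TRv\ge\frac\alpha2|v|^2$ on $\Omega-\Omega$, and define

$$
S_R(b)=\arg\min\{\tfrac12v^TRv-b^Tv:\ v\in\Omega\}.
$$

The map $S_R$ is Lipschitz with constant $2/\alpha$ [10, Lemma 1]. For each face of $\Omega$, the minimizer over the affine hull of that face is an affine function of $b$ with bounded coefficients. At every $b$, $S_R$ agrees with one of these functions, and the optimality conditions select it by a bounded number of linear inequalities in $b$. Thus $S_R$ maps a polynomial of bounded degree to a function with a bounded number of polynomial pieces, without raising the degree. The same is true of the Euclidean projection onto $\Omega$.

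LEMMA 6. *Assume* (5)*,* (6)*, and* (25)*, and let $\Omega$ be a polyhedron. For all sufficiently large $N$, if $\bar z$ is $z^*$ or any exact iterate, then $Z_N$ contains a point $z^I$ with $d(z^I,\bar z)\le cN^{-r}$.*

*Proof.* Consider the family consisting of $\zeta^*$ and all $\zeta_j$, for all admissible $\varepsilon$ and $\theta$. By Lemma 4, it has order 1. Suppose that it has order $l\le r$, and let $\zeta=(x,u,p)$ be a member. By (26) and Lemma 5, the derivatives $\dot x$ and $\dot p$ have order $l$. Hence $x$ and $p$ have order $l+1$.

We show that $u$ also has order $l+1$ if $l<r$. On $[t_i,t_{i+1}]$, put $R_i=H_{uu}(\zeta(t_i))$ and $\Phi_i(\zeta)=R_iu-H_u(\zeta)$. The variational inequality in (4) is equivalent to

$$
u(t)=S_{R_i}\big(\Phi_i(\zeta(t))\big).
$$

Within distance $O(1/N)$ of $\zeta(t_i)$, the derivative of $\Phi_i$ with respect to $u$ is $O(1/N)$. Errors $O(N^{-l-1})$ in $x$ and $p$ and $O(N^{-l})$ in $u$ therefore change $\Phi_i$ by only $O(N^{-l-1})$. Substitute the available approximations into the Taylor polynomial of $\Phi_i$ of degree $l$ at $\zeta(t_i)$, and apply $S_{R_i}$. Since $H_u\in C^{l+1}$, the result is within $O(N^{-l-1})$ of $u$. It has $O(N)$ pieces in all, with bounded degrees and coefficients.

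By induction, $\zeta$ and $\dot x$ have order $r$. By Lemma 5(a), so does $b=u-H_u(\zeta)$. Take approximations of $\dot x$ and $b$, add the points $t_i$ to their partitions, and replace each piece with its Taylor polynomial of degree $r-1$ at the left endpoint. Because the coefficients are bounded, this adds an error $O(N^{-r})$. Call the results $\dot x^I$ and $b^I$. Let $x^I(0)=a$, and let $u^I(t)$ be the projection of $b^I(t)$ onto $\Omega$. Then $\dot x^I$ and $u^I$ have $O(N)$ pieces of degree at most $r-1$.

By (4), $u$ is the projection of $b$, so $|u^I-u|\le|b^I-b|\le cN^{-r}$. Since $(u^I-b^I)\cdot(u^I-u)\le0$, we also have

$$
H_u(\zeta)\cdot(u^I-u)\le[(u-b)-(u^I-b^I)]\cdot(u^I-u)\le|b^I-b|^2\le cN^{-2r}.
$$

Thus $d(z^I,\bar z)\le cN^{-r}$, and $z^I\in\mathcal N$ for large $N$. Replacing $N$ with a fixed fraction of $N$ reduces the number of pieces to at most $N$. □

Lemma 6 verifies the approximation hypotheses of § 4 with $\delta=cN^{-r}$, and we have Theorem 6.

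THEOREM 6. *Assume* (5)*,* (6)*, and* (25)*, and let $\Omega$ be a polyhedron. Take $Z^h=Z_N$, let $\delta=cN^{-r}$ be as in Lemma* 6*, and fix a sufficiently small $\varepsilon$. After $k=\lceil8\log(1/\delta)\rceil$ steps of* (17) *and* (3) *with $\theta=\frac12$,*

$$
\|\hat z_k^h-z^*\|_V=O\big(N^{-r}\sqrt{\log N}\big).
$$

*With the multiplier update of Theorem* 2 *and the same $k$,*

$$
\|z_k^h-z^*\|_V=O(N^{-r}).
$$

Neither estimate requires strict complementarity, transversality at the junctions, or a finite number of constrained arcs.

**Acknowledgments.** The identity for $\|E_j\|^2$ in the proof of Theorem 1 is the classical energy argument for multiplier methods [8]. Shortening the multiplier step to offset nonconvexity is a device used by Rockafellar [20].

## REFERENCES

[1] E. BÄNSCH, P. MORIN, AND R. H. NOCHETTO, *An adaptive Uzawa FEM for the Stokes problem: convergence without the inf-sup condition*, SIAM J. Numer. Anal., 40 (2002), pp. 1207–1229.

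[2] J. F. BONNANS, X. DUPUIS, AND L. PFEIFFER, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 704–724.

[3] G. CHEN, W. H. MILLS, JR., S. SUN, AND D. A. YOST, *Sharp error estimates for a finite element-penalty approach to a class of regulator problems*, Math. Comp., 40 (1983), pp. 151–173.

[4] A. L. DONTCHEV, W. W. HAGER, AND V. M. VELIOV, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[5] H. W. ENGL, M. HANKE, AND A. NEUBAUER, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[6] R. S. FALK, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp., 28 (1974), pp. 963–971.

[7] R. S. FALK AND J. T. KING, *A penalty and extrapolation method for the stationary Stokes equations*, SIAM J. Numer. Anal., 13 (1976), pp. 814–829.

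[8] M. FORTIN AND R. GLOWINSKI, *Augmented Lagrangian Methods: Applications to the Numerical Solution of Boundary-Value Problems*, North-Holland, Amsterdam, 1983.

[9] W. W. HAGER, *Approximations to the multiplier method*, SIAM J. Numer. Anal., 22 (1985), pp. 16–46.

[10] ———, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal., 27 (1990), pp. 1061–1080.

[11] W. W. HAGER, H. HOU, S. MOHAPATRA, AND A. V. RAO, *Convergence rate for a Radau hp collocation method applied to constrained optimal control*, arXiv:1605.02121.

[12] M. R. HESTENES, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[13] J. T. KING, *New error bounds for the penalty method and extrapolation*, Numer. Math., 23 (1974), pp. 153–165.

[14] L. LU, R. PESTOURIE, W. YAO, Z. WANG, F. VERDUGO, AND S. G. JOHNSON, *Physics-informed neural networks with hard constraints for inverse design*, SIAM J. Sci. Comput., 43 (2021), pp. B1105–B1132.

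[15] C. G. MAKRIDAKIS, A. PIM, AND T. PRYER, *Deep Uzawa for PDE constrained optimisation*, arXiv:2410.17359.

[16] A. MIELE, P. E. MOSELEY, A. V. LEVY, AND G. M. COGGINS, *On the method of multipliers for mathematical programming problems*, J. Optim. Theory Appl., 10 (1972), pp. 1–33.

[17] M. P. NEUENHOFEN AND E. C. KERRIGAN, *Dynamic optimization with convergence guarantees*, arXiv:1810.04059.

[18] L. NITA, E. M. G. VILA, M. A. ZAGOROWSKA, E. C. KERRIGAN, Y. NIE, I. MCINERNEY, AND P. FALUGI, *Fast and accurate method for computing non-smooth solutions to constrained control problems*, arXiv:2205.08613.

[19] M. J. D. POWELL, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.

[20] R. T. ROCKAFELLAR, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Programming, 199 (2023), pp. 375–420.

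[21] G. STRANG AND G. J. FIX, *An Analysis of the Finite Element Method*, Prentice-Hall, Englewood Cliffs, NJ, 1973.
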